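# Discrete-Time LQ Stochastic Non-zero-Sum Difference Games with Random Coefficients: An Exact Riccati Criterion for Open-Loop Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon two-person non-zero-sum linear quadratic (LQ) difference games with bounded random coefficients and square-integrable linear terms. The filtration is generated by a scalar martingale difference noise of unit conditional variance. Each cost is assumed convex in its player's own control, as it must be if an equilibrium exists.

Wu, Li and Meng obtained an open-loop Nash equilibrium when a non-symmetric stochastic Riccati equation is solvable with bounded inverses. We replace that equation by a symmetric one that always has a solution. An equilibrium exists for a given initial state if and only if this solution satisfies one range condition at time zero. The same solution gives the equilibrium of least norm as a feedback with finite-dimensional memory, and it gives the dimension of the set of equilibria.

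We also characterize the games that have an equilibrium for all initial states and all linear terms. For a given noise, these are exactly the games covered by the non-symmetric equation if and only if every noise variable, except possibly the last, is conditionally atomless.

**Keywords:** open-loop Nash equilibrium; non-zero-sum difference game; random coefficients; Riccati equation; feedback representation.

## 1 Introduction

LQ games are a basic model of strategic interaction over time. Their open-loop Nash equilibria solve a linear forward-backward system, which is usually decoupled by a Riccati equation. In a non-zero-sum game that equation is non-symmetric, and it can break down even when all weights are non-negative. Such a breakdown leaves open whether the game has an equilibrium.

The continuous-time theory goes back to Starr and Ho [1]. For deterministic games, Eisele [2] exhibited non-existence and non-uniqueness, and Engwerda [3] showed that an equilibrium can exist although the Riccati equations have no solution. For stochastic games with deterministic matrix coefficients, Sun and Yong [4] characterized open-loop equilibria by forward-backward equations, and their closed-loop representations by non-symmetric Riccati equations.

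In discrete time, the classical existence theorem assumes that a certain matrix is invertible at every step of the Riccati recursion [5, Theorem 6.2]. Recent work on deterministic games keeps this assumption [6]. For linear forward-backward stochastic difference equations (FBSΔEs), Riccati criteria were given by Xu, Zhang and Xie [7] and by Ji and Liu [8, 9]. The paper [8] treats deterministic matrix coefficients, and [9] treats scalar equations on a finite probability space. Their backward inductions require unique solvability of the system restarted at each intermediate time, which is more than solvability from time zero. Sufficient conditions of monotonicity or contraction type appear in [10, 11].

The closest work is that of Wu, Li and Meng [12], whose model we use. Their Theorem 4.4 constructs an equilibrium in state feedback form from a bounded solution of a non-symmetric stochastic Riccati equation. It gives no information when a matrix in the recursion is singular or the solution is unbounded. Their Theorem 4.6 concerns only equilibria in state feedback form; see also Remark 4.9 below.

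Random coefficients add a difficulty that linear algebra alone cannot resolve. Every matrix in the recursion may be almost surely invertible while the only candidate equilibrium fails to be square integrable.

**This paper gives a necessary and sufficient form of the existence theorem of [12], with no invertibility hypothesis.** We assume bounded coefficients, square-integrable linear terms, and convexity of each cost in its own control. The contributions are the following.

- We construct a symmetric stochastic Riccati equation of size $3n+1$, where $n$ is the state dimension. It is always solvable, and it decides existence for each initial state and each choice of linear terms. It also gives the least-norm equilibrium and the dimension of the set of equilibria (Theorem 4.2).
- We characterize existence for all initial states and all linear terms. The criterion counts atoms of the conditional law of the noise (Theorem 4.5).
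- We determine the noises for which this property always forces the hypothesis of [12]. For every other noise we construct a uniquely solvable game whose equilibria have no state feedback representation (Theorem 4.7).

The method is to propagate the least energy of a solution of the Hamiltonian system with given state and adjoint values. Handling singular linear constraints by a symmetric recursion with pseudo-inverses is an idea from descriptor filtering; see Nikoukhah, Willsky and Levy [13]. The generalized Schur complements we use are those of Albert [14] and Anderson and Trapp [15]. The new part is the construction for adapted forward-backward systems, including the exact treatment of integrability and of atoms.

Section 2 states the problem. Section 3 contains the variational characterization and two lemmas. Section 4 introduces the Riccati equation and proves the main results. Section 5 concludes, and the block matrices are collected in the Appendix.

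## 2 Problem Statement

Let $\mathcal T=\{0,\dots,N-1\}$, and let $\omega_0,\dots,\omega_{N-1}$ be real random variables on a complete probability space. Let $\mathcal F_k$ be the completion of $\sigma(\omega_0,\dots,\omega_k)$, with $\mathcal F_{-1}$ trivial. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$ and assume
$$\mathbb E_k\omega_k=0,\qquad \mathbb E_k\omega_k^2=1,\qquad k\in\mathcal T .$$

Let $L^0_k$ denote the $\mathcal F_{k-1}$-measurable random vectors or matrices, and $L^2_k$ the square-integrable ones. A process $f$ is *adapted* if $f_k\in L^0_k$ for all $k$. We use $\mathbb E_kf$ whenever $f\ge0$ or $\mathbb E_k|f|<\infty$. Relations between random variables hold almost surely. The symbol $(a;b)$ stacks $a$ above $b$, and $\dagger$ denotes the Moore–Penrose inverse. For a symmetric matrix $\Xi$, let $n_c(\Xi)$ be the number of its eigenvalues that are at least $c$, counted with multiplicity.

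Let $\lambda_k$ be the law of the history $\mathfrak h=(\omega_0,\dots,\omega_{k-1})$, and let $\nu_k(\mathfrak h,\cdot)$ be a regular conditional law of $\omega_k$. Define
$$\alpha_k=\nu_k(\mathfrak h,\{\omega_k\}),\qquad \gamma_k=\lambda_k(\{\mathfrak h\}),\qquad \gamma_0=1 .$$
Thus $\alpha_k$ is the conditional probability of the value that $\omega_k$ takes. We call $\omega_k$ *conditionally atomless* if $\alpha_k=0$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

The state $x_k\in\mathbb R^n$ satisfies
$$x_{k+1}=\mathbf A_kx_k+\mathbf B_ku_k+\mathbf C_kv_k+\mathbf b_k,\qquad x_0=\xi\in\mathbb R^n, \tag{2.1}$$
where
$$\mathbf A_k=A_k+\omega_kD_k,\quad \mathbf B_k=B_k+\omega_kE_k,\quad \mathbf C_k=C_k+\omega_kF_k,\quad \mathbf b_k=b_k+\omega_k\sigma_k .$$
The control spaces $\mathcal U$ and $\mathcal V$ consist of the square-integrable adapted processes in $\mathbb R^m$ and $\mathbb R^l$. Put $\pi_k=(u_k;v_k)$ and $r=m+l$. The costs are
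$$\begin{aligned}
\mathcal J_1(\xi;u,v)=\tfrac12\mathbb E\Big\{&\langle G_Nx_N+2g_N,x_N\rangle\\
&+\sum_{k\in\mathcal T}\big[\langle Q_kx_k+2q_k,x_k\rangle+2\langle L_kx_k,u_k\rangle+\langle R_ku_k+2\rho_k,u_k\rangle\big]\Big\},\\
\mathcal J_2(\xi;u,v)=\tfrac12\mathbb E\Big\{&\langle H_Nx_N+2h_N,x_N\rangle\\
&+\sum_{k\in\mathcal T}\big[\langle P_kx_k+2p_k,x_k\rangle+2\langle M_kx_k,v_k\rangle+\langle S_kv_k+2\theta_k,v_k\rangle\big]\Big\}.
\end{aligned}$$
We call $b,\sigma,q,p,\rho,\theta,g_N,h_N$ the *linear terms*. When they and $\xi$ vanish, the costs are written $\mathcal J_i^0(u,v)$.

**Assumption 2.1.** The matrices $A,B,C,D,E,F,Q,L,R,P,M,S,G_N,H_N$ are adapted and essentially bounded, and $Q,R,P,S,G_N,H_N$ are symmetric. The linear terms are adapted and square integrable.

**Assumption 2.2.** $\mathcal J_1^0(u,0)\ge0$ for all $u\in\mathcal U$, and $\mathcal J_2^0(0,v)\ge0$ for all $v\in\mathcal V$.

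Assumption 2.2 allows singular and indefinite weights. It follows from the conditions imposed in [12], namely
$$G_N,H_N\succeq0,\quad R_k,S_k\succeq\delta_0I,\quad Q_k\succeq L_k^\top R_k^{-1}L_k,\quad P_k\succeq M_k^\top S_k^{-1}M_k \tag{2.2}$$
for some $\delta_0>0$.

**Problem 2.3.** Given $\xi$, find an *open-loop Nash equilibrium*: a pair $(u^*,v^*)\in\mathcal U\times\mathcal V$ such that $u^*$ minimizes $\mathcal J_1(\xi;\cdot,v^*)$ and $v^*$ minimizes $\mathcal J_2(\xi;u^*,\cdot)$.

## 3 Variational Characterization of Nash Equilibria and Least-Norm Lemmas

We first recall the stationarity conditions. We then prove two lemmas on least-norm solutions of linear equations.

Given a control pair, define the adjoint process $Y_k=(y_{1,k};y_{2,k})$ and the *residual* $e_k=(e_{1,k};e_{2,k})$ by
$$\begin{aligned}
y_{1,k}&=\mathbb E_k[\mathbf A_k^\top y_{1,k+1}]+Q_kx_k+L_k^\top u_k+q_k,& y_{1,N}&=G_Nx_N+g_N,\\
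y_{2,k}&=\mathbb E_k[\mathbf A_k^\top y_{2,k+1}]+P_kx_k+M_k^\top v_k+p_k,& y_{2,N}&=H_Nx_N+h_N,\\
e_{1,k}&=\mathbb E_k[\mathbf B_k^\top y_{1,k+1}]+L_kx_k+R_ku_k+\rho_k,\\
e_{2,k}&=\mathbb E_k[\mathbf C_k^\top y_{2,k+1}]+M_kx_k+S_kv_k+\theta_k .
\end{aligned}\tag{3.1}$$
The next lemma is standard. Under (2.2) it is [12, Theorem 4.1].

**Lemma 3.1.** Let Assumption 2.1 hold. A pair $(u,v)\in\mathcal U\times\mathcal V$ is an equilibrium if and only if Assumption 2.2 holds and $e_k=0$ for all $k\in\mathcal T$.

*Proof.* For $u'\in\mathcal U$, let $x'_0=0$ and $x'_{k+1}=\mathbf A_kx_k'+\mathbf B_ku_k'$. By (3.1),
$$\mathbb E\langle y_{1,k+1},x'_{k+1}\rangle=\mathbb E\langle y_{1,k}-Q_kx_k-L_k^\top u_k-q_k,x_k'\rangle+\mathbb E\langle e_{1,k}-L_kx_k-R_ku_k-\rho_k,u_k'\rangle .$$
Summing over $k$ and expanding the cost gives
$$\mathcal J_1(\xi;u+su',v)-\mathcal J_1(\xi;u,v)=s\,\mathbb E\sum_k\langle e_{1,k},u_k'\rangle+s^2\mathcal J_1^0(u',0).$$
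This is non-negative for all $s$ and $u'$ exactly when $e_1=0$ and $\mathcal J_1^0(\cdot,0)\ge0$. Player 2 is treated in the same way. ∎

For a matrix $W\succeq0$, define
$$[z]_W=\sup_\mu\{2\langle\mu,z\rangle-\langle W\mu,\mu\rangle\}=\begin{cases}\langle W^\dagger z,z\rangle,&z\in\operatorname{Ran}W,\\ \infty,&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** (i) Let $W\succeq0$ have blocks $W^{ij}$, $i,j\in\{1,2\}$, and put
$$U=W^{11},\qquad T=W^{21}U^\dagger,\qquad \Sigma=W^{22}-W^{21}U^\dagger W^{12}. \tag{3.2}$$
Then $\Sigma\succeq0$, $\det W=\det U\det\Sigma$, and
$$[(X;Y)]_W=[X]_U+[Y-TX]_\Sigma . \tag{3.3}$$
The same statements hold with the two blocks exchanged.

(ii) If matrices $W^\varepsilon\succeq0$ decrease to $W$, then $[z]_{W^\varepsilon}$ increases to $[z]_W$.

*Proof.* Since $W\succeq0$, we have $\ker U\subset\ker W^{21}$. Hence $W^{21}=TU$ and
$$W=\begin{pmatrix}I&0\\T&I\end{pmatrix}\begin{pmatrix}U&0\\0&\Sigma\end{pmatrix}\begin{pmatrix}I&T^\top\\0&I\end{pmatrix}.$$
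This factorization and a change of the variable $\mu$ give (i). Exchanging the suprema over $\mu$ and $\varepsilon$ gives (ii). ∎

For the second lemma, fix $k\in\mathcal T$ and orthogonal projection matrices $\Pi^0\in L^0_k$ and $\Pi\in L^0_{k+1}$. Let $\mathcal H$ be the space of pairs $f=(a,\eta)\in L^0_k\times L^0_{k+1}$ with
$$a=\Pi^0a,\qquad \eta=\Pi\eta,\qquad \|f\|_k^2:=|a|^2+\mathbb E_k|\eta|^2<\infty .$$
Let $\Psi=\Psi\Pi^0\in L^0_k$ and $\Theta=\Pi\Theta\in L^0_{k+1}$, with $\mathbb E_k|\Theta|^2<\infty$. For $f\in\mathcal H$ and $\mu\in L^0_k$, set
$$\mathcal Of=\Psi a+\mathbb E_k[\Theta^\top\eta],\qquad \mathcal O^*\mu=(\Psi^\top\mu,\Theta\mu)\in\mathcal H .$$
Finally, put
$$\Xi=\Psi\Psi^\top+\mathbb E_k[\Theta^\top\Theta],\qquad \mathsf d=\operatorname{rank}\Pi^0+\mathbb E_k\Big[\frac{\operatorname{rank}\Pi}{\alpha_k}\Big].$$

**Lemma 3.3.** (i) $\mathcal O\mathcal O^*\mu=\Xi\mu$. Moreover $\|f\|_k^2\ge[\mathcal Of]_\Xi$, with equality for $f=\mathcal O^*\mu$.

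(ii) $\mathsf d\ge\operatorname{rank}\Xi$, and the real vector space $\{f\in\mathcal H:\mathcal Of=0,\ \mathbb E\|f\|_k^2<\infty\}$ has dimension $\mathbb E[(\mathsf d-\operatorname{rank}\Xi)/\gamma_k]$.

(iii) For $c>0$, the inequality $|\mathcal Of|^2\ge c\|f\|_k^2$ holds for all $f\in\mathcal H$ if and only if $\mathsf d=n_c(\Xi)$.

*Proof.* (i) The identities $\mathcal O\mathcal O^*\mu=\Xi\mu$ and $\|\mathcal O^*\mu\|_k^2=\langle\Xi\mu,\mu\rangle=[\Xi\mu]_\Xi$ are immediate. For the inequality, expand $\|f-\mathcal O^*\mu\|_k^2\ge0$ and take the supremum over rational $\mu$.

(ii) We use an elementary count. Let $\lambda$ be a Borel probability on a Euclidean space. Let $(H_s)$ be Hilbert spaces with a sequence of measurable sections that is dense in almost every $H_s$. Then the space of square-integrable sections has dimension
$$\int\frac{\dim H_s}{\lambda(\{s\})}\,\lambda(ds). \tag{3.4}$$
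Indeed, an atom $s$ contributes $\dim H_s$ to both quantities. If $H_s=0$ almost everywhere off the atoms, nothing else contributes. Otherwise some section is bounded and non-zero on a set of positive measure that contains no atom. Cutting this set into infinitely many pieces of positive measure shows that the dimension is infinite, as is (3.4).

Now write all random variables as Borel functions of $(\mathfrak h,\omega_k)$. For a fixed history, let
$$\mathcal H_{\mathfrak h}=\operatorname{Ran}\Pi^0(\mathfrak h)\oplus\{\eta\in L^2(\nu_k(\mathfrak h,\cdot)):\eta=\Pi(\mathfrak h,\cdot)\eta\}.$$
By (3.4), its dimension is $\mathsf d(\mathfrak h)$. For almost every $\mathfrak h$, the formula for $\mathcal O$ defines a bounded operator $\mathcal O_{\mathfrak h}$ on this space, with $\mathcal O_{\mathfrak h}\mathcal O_{\mathfrak h}^*=\Xi(\mathfrak h)$. Its kernel therefore has dimension $\mathsf d-\operatorname{rank}\Xi$.

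Apply $\Pi^0$ to rational vectors, and apply $\Pi$ to step functions of $\omega_k$ with rational values and breakpoints. This gives a sequence $f^i\in\mathcal H$ that is dense in every $\mathcal H_{\mathfrak h}$. The projections $f^i-\mathcal O^*\Xi^\dagger\mathcal Of^i$ are dense in almost every $\ker\mathcal O_{\mathfrak h}$. Applying (3.4) with $\lambda=\lambda_k$ proves (ii).

(iii) Testing on the $f^i$ shows that the inequality holds on $\mathcal H$ if and only if it holds on almost every $\mathcal H_{\mathfrak h}$. The squared non-zero singular values of $\mathcal O_{\mathfrak h}$ are the non-zero eigenvalues of $\Xi(\mathfrak h)$. So the inequality holds on $\mathcal H_{\mathfrak h}$ exactly when $n_c(\Xi(\mathfrak h))=\dim\mathcal H_{\mathfrak h}$. ∎

## 4 Stochastic Hamiltonian Systems and a Symmetric Stochastic Riccati Equation

We first write the Hamiltonian system in compact form. We then decouple it without assuming that the adjoint process is a function of the state, and compare the result with the non-symmetric Riccati equation.

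### 4.1 The Hamiltonian System and Its Energy

Multiply all linear terms by an extra coordinate $t$ that is constant in time. The game itself corresponds to $t=1$. Put
$$X_j=(x_j;t),\qquad w_j=(X_j;\pi_j),\qquad z_j=(X_j;Y_j)\in\mathbb R^{3n+1}.$$
With the matrices of Appendix A, equations (2.1) and (3.1) become
$$X_{j+1}=Z_jw_j,\qquad (z_j;e_j)=\Lambda_jw_j+\mathbb E_j[V_j^\top Y_{j+1}],\qquad z_N=\Lambda_NX_N . \tag{4.1}$$

A *trajectory from $k$* is determined through (4.1) by a value $X_k\in L^0_k$ and adapted controls $\pi_j$, $j\ge k$, with $\mathbb E_k\sum_{j\ge k}|\pi_j|^2<\infty$. It is a *solution from $k$* if $e_j=0$ for all $j\ge k$. Its *energy* is
$$\mathcal E_k=\mathbb E_k\Big[\sum_{j=k}^{N-1}|w_j|^2+|X_N|^2\Big],\qquad\text{so that}\qquad \mathcal E_k=|w_k|^2+\mathbb E_k\mathcal E_{k+1}.$$

Let $\delta$ be one plus the sum of the squared norms of all linear terms, so that $\mathbb E\delta<\infty$. There is a constant $\kappa$ such that every trajectory from $k$ satisfies
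$$\mathbb E_k\Big[\sum_{j=k}^N|z_j|^2+\sum_{j=k}^{N-1}|e_j|^2\Big]\le\kappa\Big(|x_k|^2+\mathbb E_k\sum_{j\ge k}|\pi_j|^2+t^2\,\mathbb E_k\delta\Big). \tag{4.2}$$
Indeed, $\mathbb E_j|\mathbf A_j|^2=|A_j|^2+|D_j|^2$ is bounded, and the same holds for $\mathbf B_j$, $\mathbf C_j$ and $V_j$. A forward induction bounds the states. A backward induction, using $|\mathbb E_j[V_j^\top Y_{j+1}]|^2\le\mathbb E_j|V_j|^2\,\mathbb E_j|Y_{j+1}|^2$, bounds $Y_j$ and $e_j$.

In particular, every trajectory has finite energy, and a trajectory from $k$ restricts to one from $k+1$.

### 4.2 The Riccati Equation and Feedback Representation of Equilibria

For $W_k\succeq0$ of size $3n+1$, let $U_k,T_k,\Sigma_k$ be given by (3.2), with blocks of sizes $n+1$ and $2n$. Starting from $W_N=\Lambda_N\Lambda_N^\top$, define backward in time
$$\begin{aligned}
K_k&=\Big(\lim_{\varepsilon\downarrow0}\big(I+\mathbb E_k[Z_k^\top(U_{k+1}+\varepsilon I)^{-1}Z_k]\big)^{-1}\Big)^{1/2},\\
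\Psi_k&=\Lambda_kK_k+\mathbb E_k[V_k^\top T_{k+1}Z_kK_k],\\
\Xi_k&=\Psi_k\Psi_k^\top+\mathbb E_k[V_k^\top\Sigma_{k+1}V_k],\\
W_k&=\Xi_k^{11}-\Xi_k^{12}(\Xi_k^{22})^\dagger\,\Xi_k^{21}.
\end{aligned}\tag{4.3}$$
The blocks of $\Xi_k$ have sizes $3n+1$ and $r$, corresponding to $z_k$ and $e_k$. The factor $K_k$ must stay inside the conditional expectation in $\Psi_k$, because $V_k^\top T_{k+1}Z_k$ need not be conditionally integrable.

The associated feedback rule is
$$\mu_k=\Xi_k^\dagger(z_k;0),\quad w_k=K_k\Psi_k^\top\mu_k,\quad X_{k+1}=Z_kw_k,\quad Y_{k+1}=T_{k+1}X_{k+1}+\Sigma_{k+1}V_k\mu_k . \tag{4.4}$$
The control $\pi_k$ consists of the last $r$ entries of $w_k$. The proof below shows that the other entries reproduce $X_k$ when $z_k\in\operatorname{Ran}W_k$.

**Proposition 4.1.** Let Assumption 2.1 hold. All limits and conditional expectations in (4.3) exist and are finite, so (4.3) defines a unique adapted process $W_k\succeq0$. For $0\le k\le N$ the following hold.

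(a) Every solution from $k$ satisfies $\mathcal E_k\ge[z_k]_{W_k}$. In particular, $z_k\in\operatorname{Ran}W_k$.

(b) If $z\in L^0_k$ and $z\in\operatorname{Ran}W_k$, then (4.4) generates a solution from $k$ with $z_k=z$ and $\mathcal E_k=[z]_{W_k}$.

*Proof.* Pseudo-inverses, square roots and spectral projections are Borel functions of a matrix, so they preserve measurability. We use backward induction. Since $\Lambda_N$ is injective, $[\Lambda_NX]_{W_N}=|X|^2$, which proves the case $k=N$. Assume the assertions at $k+1$, and write $U,T,\Sigma$ for $U_{k+1},T_{k+1},\Sigma_{k+1}$.

*Step 1: The recursion is well defined.* We have $\mathbb E|Z_k|^2<\infty$. The matrices under the limit in (4.3) lie between $0$ and $I$ and decrease as $\varepsilon\downarrow0$. Thus $K_k$ exists and $0\preceq K_k\preceq I$. Lemma 3.2(ii) and monotone convergence give
$$[w]_{K_k^2}=|w|^2+\mathbb E_k[Z_kw]_U,\qquad w\in L^0_k . \tag{4.5}$$

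For a constant vector $a$, apply (b) at $k+1$ to $z=(0;\Sigma^{1/2}a)$. By (3.3), the resulting solution has energy at most $|a|^2$, and it has $t=0$. Estimate (4.2) gives $|\Sigma^{1/2}a|^2\le\kappa|a|^2$. Hence $\Sigma\preceq\kappa I$.

Next let $X=Z_kK_ka$, again with $a$ constant. By (4.5), $\mathbb E_k[X]_U\le|a|^2$. So $X\in\operatorname{Ran}U$, and (b) applies to $z=(X;TX)$. The last coordinate $t$ of $X$ is a coordinate of $K_ka$, so $|t|\le|a|$. By (4.2),
$$\mathbb E_k|TZ_kK_ka|^2\le\kappa|a|^2(1+\mathbb E_k\delta).$$
Therefore $\Psi_k$ and $\Xi_k$ are well defined. Lemma 3.2(i), with the blocks exchanged, gives $W_k\succeq0$ and
$$[(z;0)]_{\Xi_k}=[z]_{W_k}. \tag{4.6}$$

*Step 2: Parametrization of one time step.* In Lemma 3.3, let $\Pi^0$ and $\Pi$ project onto $\operatorname{Ran}K_k$ and $\operatorname{Ran}\Sigma$, and take $\Psi=\Psi_k$ and $\Theta=\Sigma^{1/2}V_k$. Denote the resulting space and operator by $\mathcal H_k$ and $\mathcal O_k$. The matrix $\Xi$ of that lemma is then $\Xi_k$.

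If $X_{k+1}=Z_kw_k$, then (3.3) and (4.5) give
$$|w_k|^2+\mathbb E_k[z_{k+1}]_{W_{k+1}}=[w_k]_{K_k^2}+\mathbb E_k[Y_{k+1}-TZ_kw_k]_\Sigma . \tag{4.7}$$
This quantity is finite exactly when
$$w_k=K_ka,\qquad Y_{k+1}=TZ_kK_ka+\Sigma^{1/2}\eta \tag{4.8}$$
for some $f=(a,\eta)\in\mathcal H_k$. That $f$ is unique, the quantity (4.7) equals $\|f\|_k^2$, and
$$\Lambda_kw_k+\mathbb E_k[V_k^\top Y_{k+1}]=\mathcal O_kf .$$
We obtain two facts.

- **(F1)** A trajectory from $k$ with $e_j=0$ for all $j>k$ determines $f\in\mathcal H_k$ through (4.8). It satisfies $(z_k;e_k)=\mathcal O_kf$ and $\mathcal E_k\ge\|f\|_k^2$. This follows from (a) at $k+1$.
- **(F2)** Every $f\in\mathcal H_k$ comes from such a trajectory with $\mathcal E_k=\|f\|_k^2$. To construct it, define $w_k$ and $z_{k+1}$ by (4.8) and continue by (b) at $k+1$.

*Step 3: Completion of the induction.* For a solution from $k$, fact (F1), Lemma 3.3(i) and (4.6) give
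$$\mathcal E_k\ge\|f\|_k^2\ge[(z_k;0)]_{\Xi_k}=[z_k]_{W_k}.$$
This is (a).

If $z\in\operatorname{Ran}W_k$, then $(z;0)\in\operatorname{Ran}\Xi_k$ by (4.6). The element $f=\mathcal O_k^*\Xi_k^\dagger(z;0)$ satisfies $\mathcal O_kf=(z;0)$ and $\|f\|_k^2=[z]_{W_k}$. For this $f$, formula (4.8) is (4.4). Thus (F2) proves (b). ∎

We can now state the main theorem.

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, and let $W$ be the solution of (4.3). Fix $\xi\in\mathbb R^n$ and put $X_0=(\xi;1)$.

(i) Problem 2.3 has an equilibrium if and only if
$$X_0\in\operatorname{Ran}U_0 . \tag{4.9}$$

(ii) If (4.9) holds, the rule (4.4), started from $z_0=(X_0;T_0X_0)$, generates an equilibrium. It is the unique equilibrium that minimizes
$$\mathbb E\Big[\sum_{k=0}^N|x_k|^2+\sum_{k\in\mathcal T}|\pi_k|^2\Big],$$
and the minimum equals $\langle U_0^\dagger X_0,X_0\rangle-N-1$.

(iii) If (4.9) holds, the equilibria form an affine space whose dimension, finite or infinite, is
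$$\operatorname{rank}\Sigma_0+\sum_{k\in\mathcal T}\mathbb E\Big[\frac{d_k}{\gamma_k}\Big],\qquad d_k:=\operatorname{rank}K_k+\mathbb E_k\Big[\frac{\operatorname{rank}\Sigma_{k+1}}{\alpha_k}\Big]-\operatorname{rank}\Xi_k\ \ge0 .$$
In particular, the equilibrium is unique if and only if $\Sigma_0=0$ and $d_k=0$ for all $k$.

*Proof.* By Lemma 3.1, the equilibria are the controls of the solutions from $0$ that start at $X_0$. By Proposition 4.1, such a solution exists if and only if
$$[(X_0;Y_0)]_{W_0}=[X_0]_{U_0}+[Y_0-T_0X_0]_{\Sigma_0}$$
is finite for some $Y_0$. This proves (i).

The same identity shows that the least energy is $[X_0]_{U_0}$, and that (4.4) attains it when $Y_0=T_0X_0$. The coordinate $t=1$ contributes $N+1$ to the energy. The energy is strictly convex in $\pi$ and the set of equilibria is affine, so the minimizer is unique. This proves (ii).

For (iii), let $\mathcal N$ be the vector space of solutions from $0$ whose initial state and coordinate $t$ are both zero. Such a solution is determined by its control, and these controls are exactly the differences of equilibria. Let $\mathcal N_k\subset\mathcal N$ consist of the solutions with $z_j=0$ for $j\le k$ and $\pi_j=0$ for $j<k$. Then
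$$\mathcal N\supset\mathcal N_0\supset\dots\supset\mathcal N_N=\{0\}.$$

The map sending an element of $\mathcal N$ to $Y_0$ has kernel $\mathcal N_0$. By Proposition 4.1 and (3.3), its image is $\operatorname{Ran}\Sigma_0$.

By (F1), each element of $\mathcal N_k$ determines $f\in\mathcal H_k$ with $\mathcal O_kf=0$ and $\mathbb E\|f\|_k^2<\infty$. This linear map has kernel $\mathcal N_{k+1}$. Every such $f$ is attained: (F2) gives a square-integrable solution from $k$ with $z_k=0$, and we extend it by zero to earlier times. Lemma 3.3(ii) now gives
$$\dim(\mathcal N_k/\mathcal N_{k+1})=\mathbb E[d_k/\gamma_k].$$
Adding these dimensions proves (iii). ∎

**Remark 4.3.** The gains in (4.4) do not depend on $\xi$. They may be unbounded, but under (4.9) the resulting controls are square integrable. Besides the state, the rule uses the $2n$-dimensional memory $Y_k-T_kX_k\in\operatorname{Ran}\Sigma_k$.

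If the equilibrium is unique and $\omega_0,\dots,\omega_{N-2}$ are conditionally atomless, then (iii) forces $\Sigma_k=0$ for all $k$. In that case (4.4) is an affine state feedback. In general the memory cannot be removed; see Theorem 4.7.

### 4.3 Solvability for All Linear Terms and the Non-Symmetric Riccati Equation

Delete from $Z_k,\Lambda_k,V_k,\Lambda_N$ the rows and columns belonging to $t$, and run (4.3) with the smaller matrices. We mark the resulting objects with a circle. They do not depend on the linear terms.

Proposition 4.1, (F1) and (F2) hold for these objects with the same proofs, for trajectories with $t=0$. Since $\mathcal E_k\ge|x_k|^2$, part (b) gives $U_k^\circ\preceq I$. Also $U_N^\circ=I$.

Let $\mathcal M$ be the operator on $\mathcal U\times\mathcal V$ that sends $\pi$ to its residual when $x_0=0$ and $t=0$. It is bounded by (4.2). In the game itself the residual is $\mathcal M\pi+e^0$, where $e^0$ is a bounded linear function of $\xi$ and the linear terms. If only $\rho$ and $\theta$ are non-zero, then $e^0=(\rho;\theta)$. Hence, under Assumption 2.2, an equilibrium exists for all $\xi$ and all linear terms exactly when $\mathcal M$ is onto.

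The non-symmetric Riccati equation of [12] is
$$\mathsf T_N=(G_N;H_N),\qquad \mathsf T_k=\Delta_k-\mathscr L_k\Upsilon_k^{-1}\Gamma_k . \tag{4.10}$$
Its blocks, written out in Appendix B, are defined by
$$\mathsf H_k:=\Lambda_k^\circ+\mathbb E_k[V_k^{\circ\top}\mathsf T_{k+1}Z_k^\circ]=\begin{pmatrix}I&0\\ \Delta_k&\mathscr L_k\\ \Gamma_k&\Upsilon_k\end{pmatrix}.$$
We call (4.10) *regularly solvable* if each $\Upsilon_k$ has an essentially bounded inverse. Each $\mathsf T_k$ is then bounded. This is the setting of [12, Remark 4.3 and Theorem 4.4].

**Lemma 4.4.** Let Assumption 2.1 hold. Equation (4.10) is regularly solvable if and only if there is $c>0$ such that $U_k^\circ\succeq cI$ and $\Xi_k^{\circ22}\succeq cI$ for all $k\in\mathcal T$. In that case $\Sigma_k^\circ=0$ and $T_k^\circ=\mathsf T_k$ for all $k$, and $\mathcal M$ is injective.

*Proof.* We omit the circles. Suppose that $U_{k+1}$ is uniformly positive definite, $\Sigma_{k+1}=0$, and $T_{k+1}=\mathsf T_{k+1}$ is bounded. This is true for $k+1=N$. Then $K_k$ has a bounded inverse, and $\Xi_k=\mathsf H_kK_k^2\mathsf H_k^\top$ is bounded.

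Delete from $\Xi_k$ the rows and columns belonging to $Y$, and take the determinant. Lemma 3.2(i) gives
$$(\det\Upsilon_k\,\det K_k)^2=\det\Xi_k^{22}\,\det U_k .$$
All matrices in this identity are bounded. Hence $\Upsilon_k$ has a bounded inverse if and only if $\Xi_k^{22}$ and $U_k$ are both uniformly positive definite.

When this holds, (4.6) gives
$$\operatorname{Ran}W_k=\{z:(z;0)\in\operatorname{Ran}\mathsf H_k\}=\{(x;\mathsf T_kx):x\in\mathbb R^n\}.$$
By (3.3), $\Sigma_k=0$ and $T_k=\mathsf T_k$. Backward induction proves the equivalence.

If $\mathcal M\pi=0$, then $Y_k=\mathsf T_kx_k$ by Proposition 4.1(a). Thus $0=e_k=\Gamma_kx_k+\Upsilon_k\pi_k$. Since $x_0=0$, forward induction gives $\pi=0$. ∎

**Theorem 4.5.** Let Assumptions 2.1 and 2.2 hold. The following are equivalent.

(a) An equilibrium exists for every $\xi$ and all square-integrable linear terms.

(b) For all such data the equilibrium exists, is unique, and depends continuously on the data.

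(c) $U_0^\circ\succ0$, and there is $c>0$ such that, for every $k\in\mathcal T$, we have $\Xi_k^{\circ22}\succeq cI$ and
$$\mathbb E_k\Big[\frac{\operatorname{rank}\Pi_{k+1}}{\alpha_k}\Big]=n_c\big(\mathbb E_k[Z_k^{\circ\top}\Pi_{k+1}Z_k^\circ]\big). \tag{4.11}$$
Here $\Pi_{k+1}$ is the spectral projection of $U_{k+1}^\circ$ for the eigenvalues smaller than $c$.

*Proof.* We omit the circles and take $t=0$. Consider two conditions.

- **(A$_k$)** The bounded operator $(w,\zeta)\mapsto U_{k+1}^{1/2}\zeta-Z_kw$ maps $L^2_k\times L^2_{k+1}$ onto $L^2_{k+1}$.
- **(B$_k$)** $\Xi_k^{22}$ is uniformly positive definite.

*Step 1: If $\mathcal M$ is onto, then $U_0\succ0$ and all (A$_k$), (B$_k$) hold.* Every $x_0$ is the initial state of a solution. So $U_0\succ0$ by Proposition 4.1(a).

Given $\varphi\in L^2_{k+1}$, change the state equation at the single time $k$ to $x_{k+1}=Z_kw_k+\varphi$. This adds a fixed square-integrable process to the residual, so some control makes the new residual zero. From $k+1$ on we obtain a solution of the unchanged system. Hence
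$$\mathbb E[x_{k+1}]_{U_{k+1}}\le\mathbb E\mathcal E_{k+1}<\infty .$$
Thus $x_{k+1}=U_{k+1}^{1/2}\zeta$ with $\zeta\in L^2_{k+1}$, and $\varphi=U_{k+1}^{1/2}\zeta-Z_kw_k$. This is (A$_k$).

Let $e\in L^2_k$. By the open mapping theorem, there is a control of norm at most a constant times $\|e\|_{L^2}$ whose residual is $e$ at time $k$ and zero at all other times. Lemma 3.2(i), Lemma 3.3(i), (F1) and (4.2) give
$$\mathbb E[e]_{\Xi_k^{22}}\le\mathbb E[(z_k;e)]_{\Xi_k}\le\mathbb E\mathcal E_k\le\kappa'\,\mathbb E|e|^2,$$
with $\kappa'$ independent of $e$. Take $e$ to be a rational vector times the indicator of an event in $\mathcal F_{k-1}$. It follows that $\Xi_k^{22}\succeq I/\kappa'$, which is (B$_k$).

*Step 2: The converse of Step 1.* We show by backward induction that every adapted square-integrable $(e_k,\dots,e_{N-1})$ is the residual of a trajectory from $k$ with $\mathbb E\mathcal E_k<\infty$. The initial state of this trajectory is not prescribed. The case $k=N$ is trivial.

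Take such a trajectory from $k+1$ with residual $(e_{k+1},\dots,e_{N-1})$, and let $x'$ be its initial state. By (A$_k$), there are square-integrable $w$ and $\zeta$ with
$$x'+U_{k+1}^{1/2}\zeta=Z_kw .$$
Add the solution from $k+1$ that Proposition 4.1(b) generates from $(U_{k+1}^{1/2}\zeta;\,T_{k+1}U_{k+1}^{1/2}\zeta)$. Its energy is at most $|\zeta|^2$. The sum starts at $Z_kw$, so it can be preceded by $w_k=w$.

We now have a trajectory from $k$ with the required residuals after time $k$, and with some residual $e_k'\in L^2_k$ at time $k$. Put
$$f=\mathcal O_k^*\big(0;(\Xi_k^{22})^{-1}(e_k-e_k')\big).$$
The last block of $\mathcal O_kf$ is $e_k-e_k'$, and $\mathbb E\|f\|_k^2<\infty$ by (B$_k$). Adding the trajectory given by (F2) completes the induction.

Since $U_0\succ0$, at time $0$ we can subtract a solution with the same initial state. Hence $\mathcal M$ is onto.

*Step 3: Condition (A$_k$) and the identity (4.11).* An operator between Hilbert spaces is onto if and only if its adjoint is bounded below. So (A$_k$) means that, for some $c_1>0$,
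$$\mathbb E\langle U_{k+1}\eta,\eta\rangle+\mathbb E\big|\mathbb E_k[Z_k^\top\eta]\big|^2\ge c_1\mathbb E|\eta|^2,\qquad\eta\in L^2_{k+1}. \tag{4.12}$$

Assume (4.12), and let $0<c\le c_1/2$. For $\eta=\Pi_{k+1}\eta$ we obtain $\mathbb E|\mathbb E_k[Z_k^\top\eta]|^2\ge c\,\mathbb E|\eta|^2$. Multiplying $\eta$ by indicators of events in $\mathcal F_{k-1}$ gives
$$\big|\mathbb E_k[Z_k^\top\eta]\big|^2\ge c\,\mathbb E_k|\eta|^2\quad\text{whenever }\eta=\Pi_{k+1}\eta\text{ and }\mathbb E_k|\eta|^2<\infty . \tag{4.13}$$
By Lemma 3.3(iii), with $\Pi^0=0$, $\Pi=\Pi_{k+1}$ and $\Theta=\Pi_{k+1}Z_k$, condition (4.13) is equivalent to (4.11). Thus (A$_k$) implies (4.11) for all sufficiently small $c$.

Conversely, assume (4.13) for some $c>0$. Let $\eta\in L^2_{k+1}$ and $\eta^\perp=\eta-\Pi_{k+1}\eta$. In the $L^2$ norm,
$$c\|\eta^\perp\|^2\le\mathbb E\langle U_{k+1}\eta,\eta\rangle,\qquad \sqrt c\,\|\Pi_{k+1}\eta\|\le\big\|\mathbb E_k[Z_k^\top\eta]\big\|+\kappa''\|\eta^\perp\|$$
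for a constant $\kappa''$. These bounds give (4.12). Steps 1–3 prove that (a) and (c) are equivalent.

*Step 4: Uniqueness.* Clearly (b) implies (a). For the converse, we approximate $\mathcal M$ by invertible operators. Fix $\varepsilon>0$. Proceeding backward in time, replace $R_k,S_k$ by $R_k+\varepsilon_kI$, $S_k+\varepsilon_kI$, where $\varepsilon_k\in L^0_k$ takes values in $[0,\varepsilon]$ and is chosen as follows.

After the later choices have been made, $\Upsilon_k$ is bounded. The monic polynomial $s\mapsto\det(\Upsilon_k+sI)$ has $r$ roots. So one of the $r+1$ points $j\varepsilon/r$, $0\le j\le r$, is at distance at least $\varepsilon/(2r)$ from all of them. Let $\varepsilon_k$ be the first such point. Then
$$|\det(\Upsilon_k+\varepsilon_kI)|\ge\big(\varepsilon/(2r)\big)^r .$$
Hence (4.10) is regularly solvable for the perturbed game.

By Lemma 4.4, the operator $\mathcal M_\varepsilon$ of that game is injective, and (c) holds for it with all $\Pi_{k+1}=0$. So $\mathcal M_\varepsilon$ is invertible. Moreover $\|\mathcal M_\varepsilon-\mathcal M\|\le\varepsilon$.

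If $\mathcal M$ is onto, then $\mathcal M^*$ is bounded below by some $c_2>0$. Take $\varepsilon<c_2/2$. Then $\mathcal M_\varepsilon^*$ is bounded below by $c_2-\varepsilon$, so $\|\mathcal M_\varepsilon^{-1}\|\le(c_2-\varepsilon)^{-1}$. It follows that $\|\mathcal M\pi\|\ge(c_2-2\varepsilon)\|\pi\|$. Thus $\mathcal M$ has a bounded inverse, which is (b). ∎

**Remark 4.6.** The matrix $Z_k^\circ$ is the product of $(I,\ \omega_kI)$ and an $\mathcal F_{k-1}$-measurable matrix with $2n$ rows. So the right side of (4.11) is at most $2n$. Under (a), and conditionally on the past, the bound $U_{k+1}^\circ\succeq cI$ therefore holds almost surely outside at most $2n$ atoms of $\omega_k$.

The following games serve in the next proof and in the examples. Take $n=2$, $m=l=1$, $A_j=I$, $R_j=S_j=1$, and
$$(B_j,\ C_j)=\beta_jI,\qquad G_N=\tau\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad H_N=\tau\begin{pmatrix}4&2\\2&1\end{pmatrix}. \tag{4.14}$$
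Here $\beta$ is a bounded adapted scalar process, $\tau\in L^0_N$ takes values in $[0,1]$, and all other matrices vanish. These games satisfy (2.2). With zero linear terms, the residual is
$$e_j=\pi_j+\beta_j\mathbb E_j[\tau\mathsf Gx_N],\qquad x_N=\xi+\sum_j\beta_j\pi_j,\qquad \mathsf G=\begin{pmatrix}1&2\\2&1\end{pmatrix}. \tag{4.15}$$
The matrix $\mathsf G$ has eigenvalue $3$ on $(1;1)$ and eigenvalue $-1$ on $\iota=(1;-1)$.

**Theorem 4.7.** Fix the noise $\omega_0,\dots,\omega_{N-1}$. The following are equivalent.

(i) The variables $\omega_0,\dots,\omega_{N-2}$ are conditionally atomless.

(ii) For every game driven by this noise and satisfying Assumptions 2.1 and 2.2, an equilibrium exists for all initial states and all linear terms if and only if (4.10) is regularly solvable.

If (i) fails, there is a game with $n=2$ and $m=l=1$ that satisfies (2.2) and Theorem 4.5(b), and for which some $\Upsilon_j$ is singular with positive probability. For zero linear terms, its equilibria are not generated by any random state feedback independent of $\xi$, linear or not.

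*Proof.* For any noise, regular solvability implies Theorem 4.5(c), by Lemma 4.4.

Assume (i) and Theorem 4.5(c). The right side of (4.11) is finite, so $\Pi_{k+1}=0$ for $k\le N-2$. Together with $U_0^\circ\succ0$, this makes every $U_k^\circ$ uniformly positive definite. Lemma 4.4 gives regular solvability. Thus (i) implies (ii).

Now suppose that $\mathbb P(\alpha_k>0)>0$ for some $k\le N-2$. The mass of an interval shrinking to an atom tends to the mass of that atom. Hence there are an interval $J$ with rational endpoints and a rational $c>0$ for which
$$\Omega'=\{\omega_k\in J,\ \ \alpha_k>c,\ \ \alpha_k>\tfrac12\nu_k(\mathfrak h,J)\}$$
has positive probability. Given the history, at most one value of $\omega_k$ lies in $\Omega'$. Put $\chi=\mathbb E_k1_{\Omega'}$. Then $\chi=0$ or $\chi>c$, and
$$1_{\Omega'}\mathbb E_k\varphi=\chi\varphi\quad\text{for every }\varphi\in L^2_{k+1}\text{ vanishing off }\Omega' . \tag{4.16}$$

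In (4.14), take $\tau=1_{\Omega'}$, $\beta_k=\chi^{-1/2}1_{\{\chi>0\}}$, $\beta_{k+1}=1$, and all other $\beta_j=0$. Let
$$\mathcal K\pi=1_{\Omega'}(\beta_k\pi_k+\pi_{k+1}),$$
viewed as an operator into the space of elements of $L^2_{k+1}$ that vanish off $\Omega'$. By (4.15), $\mathcal M=I+\mathcal K^*\mathsf G\mathcal K$. By (4.16),
$$\mathcal K\mathcal K^*\varphi=1_{\Omega'}(\beta_k^2\,\mathbb E_k\varphi+\varphi)=2\varphi .$$
The matrix $I+2\mathsf G$ has eigenvalues $7$ and $-1$. Direct multiplication shows that $\mathcal M$ has the inverse $I-\mathcal K^*\mathsf G(I+2\mathsf G)^{-1}\mathcal K$. So Theorem 4.5(b) holds.

On the other hand, $\mathsf T_j=(G_N;H_N)$ for $j\ge k+2$. Hence $\Upsilon_{k+1}=I+\tau\mathsf G$, which is singular on $\Omega'$. Thus (ii) fails.

Finally, take zero linear terms. For $\xi=0$ the equilibrium is zero. For $\xi=\iota$, formula (4.15) shows that the equilibrium is
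$$\pi_k=-\chi^{1/2}\iota,\qquad\pi_{k+1}=-1_{\Omega'}\iota,\qquad \pi_j=0\text{ otherwise}.$$
In both cases $x_{k+1}=0$ on $\Omega'$, but the controls $\pi_{k+1}$ differ there. No state feedback generates both. ∎

### 4.4 Examples

**Example 4.8 (integrability decides existence).** In (4.14), take $N=2$, $\beta_0=0$, $\beta_1=1$, zero linear terms, and independent standard Gaussian noise. Let $\tau=1-\Phi(\omega_0)^a$, where $\Phi$ is the normal distribution function and $0<a<1$.

Then $\Upsilon_1=I+\tau\mathsf G$ is almost surely invertible. The matrix $\mathsf T_1=\mathsf T_2(I+\tau\mathsf G)^{-1}$ is integrable but unbounded, and $\Upsilon_0=I$. So the recursion (4.10) can be carried out, but [12, Theorem 4.4] does not apply.

For $\xi=s(1;1)+s'\iota$, the only candidate equilibrium is
$$\pi_0=0,\qquad\pi_1=-\frac{3\tau s}{1+3\tau}(1;1)+\frac{\tau s'}{1-\tau}\,\iota .$$
If $a<1/2$, it is square integrable for every $\xi$. If $a\ge1/2$, it is square integrable only when $s'=0$. Equation (4.3) distinguishes these cases through the limit that defines $K_0$.

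**Remark 4.9.** The necessity part of [12, Theorem 4.6] asserts that the gain $\Pi$ of a closed-loop representation solves $\Gamma+\Upsilon\Pi=0$ at each step. This needs an additional reachability hypothesis. In Example 4.8, replace $\tau$ by $1$ and $A_0$ by $0$. Then $x_1=0$, and the zero feedback gives an equilibrium for every $\xi$. Yet the equation at time $1$ is $\mathsf G+(I+\mathsf G)\Pi=0$. It has no solution, because $\mathsf G$ is invertible and $I+\mathsf G$ is singular.

**Example 4.10 (the bound of Remark 4.6 is attained for $n=1$).** Let $n=m=l=1$ and $N=2$, and let $\omega_0,\omega_1$ be independent symmetric signs. Take
$$x_1=x_0+u_0+\omega_0v_0,\qquad x_2=\omega_1x_1+\tfrac12(3-\omega_1)u_1+\tfrac12(3+\omega_1)v_1 .$$
Let $R_k=S_k=1$, $G_2=1+\omega_1$, $H_2=1-\omega_1$, and let the other weights vanish.

With zero data, the stationarity conditions at time $1$ are $\pm x_1+2(u_1+v_1)=0$. They force $x_1=0$, so $U_1^\circ=0$ at both atoms of $\omega_0$. They also give $v_1=-u_1$ and, since $x_0=0$, $u_0=v_0=0$.

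The conditions at time $0$ then read $\mathbb Eu_1=\mathbb E[\omega_0u_1]=0$, so $u_1=0$. Thus $\mathcal M$ is injective on a finite-dimensional space, hence invertible. The game is uniquely solvable for all data, although $\Upsilon_1$ is singular with probability one.

## 5 Conclusion

For finite-horizon LQ difference games with bounded random coefficients, square-integrable linear terms and costs convex in each player's own control, the symmetric equation (4.3) is always solvable. It decides whether an open-loop Nash equilibrium exists, constructs the one of least norm, and gives the dimension of the set of equilibria. The non-symmetric equation of [12] is its uniformly non-degenerate case. That case covers all games solvable for all data precisely when the noise variables before the last are conditionally atomless.

Like (4.10), the criterion requires conditional expectations to be computed. It is not a closed-form condition on the weights. The proofs use the finite horizon and the discreteness of time, and we leave the infinite-horizon and continuous-time problems open.

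## Appendix

### A. Compact Representation of the Hamiltonian System

The columns of $Z_k$ and $\Lambda_k$ correspond to $(x,t,u,v)$. The rows of $\Lambda_k$ and the columns of $V_k$ correspond to $(x,t,y_1,y_2,e_1,e_2)$. For $k\in\mathcal T$,
$$Z_k=\begin{pmatrix}\mathbf A_k&\mathbf b_k&\mathbf B_k&\mathbf C_k\\0&1&0&0\end{pmatrix},\qquad V_k=\begin{pmatrix}0&0&\mathbf A_k&0&\mathbf B_k&0\\0&0&0&\mathbf A_k&0&\mathbf C_k\end{pmatrix},$$
$$\Lambda_k=\begin{pmatrix}I&0&0&0\\0&1&0&0\\Q_k&q_k&L_k^\top&0\\P_k&p_k&0&M_k^\top\\L_k&\rho_k&R_k&0\\M_k&\theta_k&0&S_k\end{pmatrix},\qquad\Lambda_N=\begin{pmatrix}I&0\\0&1\\G_N&g_N\\H_N&h_N\end{pmatrix}.$$

### B. Blocks of the Non-Symmetric Riccati Equation

Write $\mathsf T_{k+1}=(\mathsf T^1;\mathsf T^2)$ with $n\times n$ blocks. Then
$$\Delta_k=\begin{pmatrix}Q_k\\P_k\end{pmatrix}+\mathbb E_k\Big[\begin{pmatrix}\mathbf A_k^\top\mathsf T^1\\\mathbf A_k^\top\mathsf T^2\end{pmatrix}\mathbf A_k\Big],\qquad\mathscr L_k=\begin{pmatrix}L_k^\top&0\\0&M_k^\top\end{pmatrix}+\mathbb E_k\Big[\begin{pmatrix}\mathbf A_k^\top\mathsf T^1\\\mathbf A_k^\top\mathsf T^2\end{pmatrix}(\mathbf B_k,\ \mathbf C_k)\Big],$$
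$$\Gamma_k=\begin{pmatrix}L_k\\M_k\end{pmatrix}+\mathbb E_k\Big[\begin{pmatrix}\mathbf B_k^\top\mathsf T^1\\\mathbf C_k^\top\mathsf T^2\end{pmatrix}\mathbf A_k\Big],\qquad\Upsilon_k=\begin{pmatrix}R_k&0\\0&S_k\end{pmatrix}+\mathbb E_k\Big[\begin{pmatrix}\mathbf B_k^\top\mathsf T^1\\\mathbf C_k^\top\mathsf T^2\end{pmatrix}(\mathbf B_k,\ \mathbf C_k)\Big].$$
The block $\mathscr L_k$ is denoted by $\mathscr L^\top(T_{k+1})$ in [12].
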